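# ON THE ORDERS FOR WHICH A FUZZY FRACTIONAL INITIAL VALUE PROBLEM IS SOLVABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a continuous right-hand side and an initial value, and ask for which orders $q\in(0,1]$ the Caputo initial value problem, in integral form, has a local solution. We determine all sets of orders that occur on a closed convex cone of fuzzy numbers, or of any real Banach space. If the cone is locally compact, only $(0,1]$ occurs. Otherwise the sets that occur are exactly the $\kappa$-Suslin sets, where $\kappa$ is the density of the cone, and each is realized by an autonomous equation. On a separable cone that is not locally compact, these are the analytic sets. On the space $E^n$ of all fuzzy numbers, every set of pairs (order, initial value) is the exact solvability set of a time-dependent equation that is Hölder continuous in the state, with any prescribed exponent below $1$.

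*Key words and phrases.* Fuzzy numbers, Caputo derivative, Peano theorem, convex cone, analytic set, Suslin set.

*2020 Mathematics Subject Classification.* Primary: 34A08. Secondary: 34A07, 34G20, 03E15.

## 1. Introduction

Fuzzy fractional differential equations describe processes with both memory and imprecise data [1, 11]. Their order is usually a parameter of the model, so it matters whether solvability survives a change of the order. We consider the problem

$$
{}^cD^qx(t)=f(t,x(t)),\quad t\in J=[0,1],\qquad x(0)=x_0, \tag{1.1}
$$

where $0<q\le1$ and $f:J\times C\to C$ is continuous. Here $C$ is a closed convex cone in $E^n$ or in a Banach space.

For $q=1$, Peano's theorem fails in $c_0$ by an example of Dieudonné [4], and in every infinite-dimensional Banach space by a theorem of Godunov [8]. Stronger counterexamples are due to Shkarin [15] and to Hájek and Johanis [9]. On cones of fuzzy numbers, Kaleva [12] related Peano's theorem to local compactness; see also [7]. El Mfadel, Melliani and Elomari [6, Theorem 3.1] state the corresponding criterion for a fixed order $q<1$. We do not use that theorem. Its argument passes from the cone to its linear span, but a locally compact cone can have an infinite-dimensional span (Example 4.1), and a counterexample in the span need not take values in the cone.

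These results treat one order at a time. We keep $f$ and $x_0$ fixed, let the order vary, and study

$$
Q(f,x_0)=\{q\in(0,1] : \text{(1.1) has a solution on some interval } [0,\delta]\},
$$

with solutions understood as in Definition 2.2. Does solvability for one order force it for larger orders, or for nearby ones? Which sets have the form $Q(f,x_0)$?

Theorem 3.1 answers these questions on every cone. If $C$ is not locally compact and has density $\kappa$, the sets $Q(f,x_0)$ are exactly the $\kappa$-Suslin subsets of $(0,1]$. For instance, an autonomous problem on such a cone can be solvable precisely for the rational orders. The case of the empty set is a theorem of Godunov's type, and is one step of the proof. Theorem 3.2 shows that on $E^n$ the order and the initial value can be prescribed jointly, with no restriction at all.

To our knowledge, $Q(f,x_0)$ has not been studied before. The closest results we know concern first order equations. Hájek and Vivi [10] identified the cross-sections of solution funnels in separable infinite-dimensional Banach spaces with the analytic sets. Andretta and Marcone [3] determined the complexity of the set of globally solvable Cauchy problems in $\mathbb R^n$. We borrow two devices: the square root nonlinearity of [4], and the use of one coordinate as a clock, from [15] and [9, Lemma 3].

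Section 2 fixes the notation and the notion of solution. Section 3 contains the two theorems and their proofs. Examples follow in Section 4, and Section 5 concludes.

## 2. Preliminaries

A *cone* is a nonempty closed subset $C$ of a real Banach space $X$ that is stable under addition and under multiplication by nonnegative numbers. The case $C=X$ is allowed. The *density* of a metric space is the least cardinality of a dense subset. We write $\mathfrak c=2^{\aleph_0}$ and $a^+=\max\{a,0\}$.

The space $E^n$ consists of the normal, fuzzy convex, upper semicontinuous fuzzy sets on $\mathbb R^n$ with compact support. Its metric $D$ is the supremum over $\alpha$ of the Hausdorff distances between the level sets $[x]^\alpha$. It embeds isometrically, preserving sums and nonnegative multiples, as a cone in a Banach space [14], [6, Theorem 2.1], and we identify it with that cone. A fuzzy number is determined by its rational levels, so $|E^n|=\mathfrak c$.

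For $x\in E^n$ let $h_x(\alpha)=\max\{\xi_1:\xi\in[x]^\alpha\}$. This function is bounded, nonincreasing and left-continuous on $(0,1]$. For $0<\alpha<1$ put

$$
\omega_\alpha(x)=h_x(\alpha)-h_x(1),\qquad \Delta_\alpha(x)=h_x(\alpha)-h_x(\alpha+).
$$

Both functionals are nonnegative, additive, positively homogeneous and $2$-Lipschitz, so they commute with integrals. For each $x$, we have $\omega_\alpha(x)\downarrow0$ as $\alpha\uparrow1$, and $\Delta_\alpha(x)\neq0$ for at most countably many $\alpha$.

If $r:(0,1]\to[0,\infty)$ is bounded, nonincreasing and left-continuous, $\langle r\rangle$ denotes the fuzzy number with level sets $[0,r(\alpha)]\times\{0\}^{n-1}$. Then $D(\langle r\rangle,\langle r'\rangle)=\sup|r-r'|$. We put $b_\alpha=\langle \mathbf 1_{(0,\alpha]}\rangle$. Thus $\Delta_\alpha(b_\alpha)=1$, and $\Delta_{\alpha'}(b_\alpha)=0$ for $\alpha'\ne\alpha$.

**Definition 2.1.** Let $\kappa$ be an infinite cardinal with the discrete topology. A set $Q\subset(0,1]$ is *$\kappa$-Suslin* if $Q=\pi(M)$ for a closed set $M\subset\kappa^{\mathbb N}$ and a continuous map $\pi:M\to(0,1]$.

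The $\aleph_0$-Suslin sets are the analytic sets. They include all Borel sets and are Lebesgue measurable. We need two standard facts.

**Lemma 2.1.**

(a) *If $Q\subset(0,1]$ is a continuous image of a completely metrizable space of density at most $\kappa$, then $Q$ is $\kappa$-Suslin.*

(b) *Every subset of $(0,1]$ is $\kappa$-Suslin if and only if $\kappa\ge\mathfrak c$.*

*Proof.* (a) Let $(p_i)_{i<\kappa}$ be dense in a complete metric space. The sequences $(i_k)$ with $d(p_{i_k},p_{i_{k+1}})\le2^{-k}$ for all $k$ form a closed subset of $\kappa^{\mathbb N}$. The map $(i_k)\mapsto\lim p_{i_k}$ sends it continuously onto the space.

(b) If $\kappa\ge\mathfrak c$, apply (a) to $Q$ with the discrete metric. A $\kappa$-Suslin set with more than $\kappa$ points contains a nonempty perfect set [13, Theorem 2C.2]. Hence a Bernstein subset of $(0,1]$ is not $\kappa$-Suslin when $\kappa<\mathfrak c$. □

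### 2.1. Fractional integrals and solutions

For $0<q\le1$ we write

$$
I_a^qg(t)=\frac1{\Gamma(q)}\int_a^t(t-\tau)^{q-1}g(\tau)\,d\tau,\qquad I^q=I^q_0 .
$$

This operator maps $C$-valued functions to $C$-valued functions.

**Definition 2.2.** A *solution of order $q$* of (1.1) on $[0,\delta]$, where $0<\delta\le 1$, is a continuous function $x:[0,\delta]\to C$ such that

$$
x(t)=x_0+I^q\big[f(\cdot,x(\cdot))\big](t),\qquad 0\le t\le\delta. \tag{2.1}
$$

It is *classical* if it is of class $C^1$ on $(0,\delta]$ and $x'$ is integrable and takes values in $C$.

**Remark 2.1.** Equation (2.1) is the embedded equation (3.1) of [6]. A classical solution in $E^n$ is Hukuhara differentiable for $t>0$, its level sets have nondecreasing diameters, and its Caputo derivative equals $f(t,x(t))$. We do not consider the solutions with decreasing diameters allowed by the generalized Hukuhara difference [11]. If $x_0$ is crisp, that difference is the usual one and gives no further solutions of the integral equation.

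**Lemma 2.2.** *Let $0<\theta<1$, $0<q\le1$ and $p>0$. Suppose that $u$ is continuous on $[a,b]$, positive on $(a,b]$, and satisfies $u\ge p\,I_a^q[u^\theta]$. Then*

$$
u(t)\ge c\,(t-a)^{q/(1-\theta)}\quad\text{on }[a,b],
$$

*where $c>0$ depends only on $p$, $q$ and $\theta$.*

*Proof.* Take $a=0$ and put $V(t)=\int_0^tu^\theta$ and $p_1=p/\Gamma(q)$. Since $(t-\tau)^{q-1}\ge t^{q-1}$, we have $u(t)\ge p_1t^{q-1}V(t)$. Hence

$$
(V^{1-\theta})'=(1-\theta)V^{-\theta}u^\theta\ge(1-\theta)p_1^\theta\,t^{\theta(q-1)} .
$$

Integration gives $V(t)\ge c_1t^{1+\theta q/(1-\theta)}$. Substituting this into the first inequality proves the lemma. □

## 3. The Orders for Which the Problem Is Solvable

We first find, inside any cone that is not locally compact, three scalar directions and a large convex set that can be used independently.

**Lemma 3.1.** *Let $C\subset X$ be a cone of density $\kappa$ that is not locally compact. There are a decomposition*

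$$
X=\mathbb Rv\oplus\mathbb Rv_1\oplus\mathbb Rv_2\oplus X_0,
$$

*with $X_0$ closed, and a bounded closed convex set $K\subset X_0$ of density $\kappa$ with $0\in K$, such that*

(i) *$v+av_1+bv_2+z\in C$ for all $a,b\in[0,1]$ and $z\in K$;*

(ii) *$K$ contains a basic sequence bounded away from $0$.*

*Proof.* The span of $C$ is infinite-dimensional. Choose linearly independent $v_0,v_1,v_2\in C$ and biorthogonal functionals $\varphi_0,\varphi_1,\varphi_2\in X^*$. Let $Px=x-\sum_i\varphi_i(x)v_i$ and $X_0=P(X)$.

Take $\varepsilon>0$ such that all $|\varphi_i|\le1$ on $B=\{c\in C:\|c\|\le\varepsilon\}$, and let $K_0=\overline{P(B)}$. By homogeneity, $B$ is not compact and has density $\kappa$. Since $B$ lies in the sum of $K_0$ and a compact set, $K_0$ is also not compact and has density $\kappa$. For $c\in B$,

$$
v_0+v_1+v_2+Pc=c+\sum_i(1-\varphi_i(c))v_i\in C .
$$

Therefore $v_0+v_1+v_2+K_0\subset C$.

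We use the Kadec–Pełczyński criterion [2, Theorem 1.5.6]: a bounded set that is bounded away from $0$ contains a basic sequence, unless its weak closure is weakly compact and omits $0$. Let $(d_j)$ be a uniformly separated sequence in $K_0$. If it is not relatively weakly compact, put $d=0$. Otherwise let $d\in K_0$ be a weak cluster point of it. In both cases, after removal of at most one term, the criterion gives a basic sequence in $\{d_j-d\}$ bounded away from $0$.

Now take $K=K_0-d$ and $v=v_0+v_1+v_2+d$. The decomposition holds because $\varphi_0(v)=1$. □

**Lemma 3.2.** *Let $K$ be as in Lemma 3.1. There is a homeomorphism $w$ of $\kappa^{\mathbb N}$ onto a closed subset of $K$.*

*Proof.* Let $(d_j)$ be a uniformly separated sequence in $K$, and let $N_j$ be a maximal $1/j$-separated subset of $K$. The union of the $N_j$ is dense, so $\sum_j|N_j|=\kappa$. For small $\tau>0$, the sets $(1-\tau)d_j+\tau N_j$ are uniformly separated from each other. Their union is therefore a closed discrete subset of $K$ of cardinality $\kappa$.

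By convexity, the interior of every ball of $K$ contains a homothetic copy of this set. It thus contains a discrete family of $\kappa$ closed balls of $K$ with arbitrarily small radii. Recursively, we obtain closed balls $B_\sigma\subset K$, indexed by the finite sequences $\sigma$ in $\kappa$, with radii at most $2^{-|\sigma|}$. The balls indexed by the one-step extensions of $\sigma$ form a discrete family inside $B_\sigma$.

Let $w(m)$ be the unique point of $\bigcap_kB_{m|k}$. Then $w$ is continuous and injective. If $w(m^j)$ converges, discreteness shows successively that each coordinate of $m^j$ is eventually constant. Hence $w$ is a closed embedding. □

From now on,

$$
s_q(t)=\frac{t^q}{\Gamma(1+q)}=I^q[1](t),\qquad \chi(r)=\min\{1,(2r-1)^+\}.
$$

Thus $\chi(r)=0$ for $r\le\frac12$ and $\chi(r)=1$ for $r\ge1$. The next lemma gives one field that admits no solution of any order.

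**Lemma 3.3.** *Let $K$ be as in Lemma 3.1. There is a continuous map $G:\mathbb R\times X_0\to K$ with $\|G(s,z)\|\le s^+\sup_K\|\cdot\|$ such that the equation*

$$
z(t)=I^q\big[G(s_q(\cdot),z(\cdot))\big](t) \tag{3.1}
$$

*has no continuous solution on $[0,\delta]$, for any $q\in(0,1]$ and $\delta>0$.*

*Proof.* Enumerate the basic sequence in $K$ as $(e_{k,n})_{k\ge2,\,n\ge0}$. Its coefficient functionals extend to uniformly bounded functionals $e^*_{k,n}$ on $X_0$.

Let $S_k=[4^{-k},2\cdot4^{-k}]$. Choose a nonzero continuous function $\eta_k$ on $\mathbb R$ that vanishes outside $S_k$ and satisfies $0\le\eta_k(s)\le s^+$. Put $\mu_k=\int\eta_k$ and

$$
\nu_k(z)=\sup_{n\ge0}\frac{e^*_{k+1,n}(z)}{\mu_{k+1}},\qquad
\ell_k(z)=\sup_{n\ge0}\frac{k^{-n}e^*_{k+1,n}(z)}{\mu_{k+1}} .
$$

These functions are Lipschitz, and $\ell_k>0$ wherever $\nu_k>0$. On the open set $\{\nu_k>0\}$ let $\rho_k=\max\{1,\,1-\log_k\ell_k\}$. Define

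$$
g_{k,0}=1-\chi(k\nu_k),\qquad g_{k,n}=\chi(k\nu_k)\,(1-|\rho_k-n|)^+\quad(n\ge1),
$$

where $g_{k,n}=0$ on $\{\nu_k\le0\}$ for $n\ge1$. For each $k$ this is a locally finite continuous partition of unity on $X_0$. Put

$$
G(s,z)=\sum_{k\ge2}\eta_k(s)\sum_{n\ge0}g_{k,n}(z)\,e_{k,n}.
$$

The intervals $S_k$ are disjoint, $K$ is convex and $0\in K$. Hence $G$ takes values in $K$, satisfies the stated bound, and is continuous.

Suppose that $z$ solves (3.1), and write $z(t)=\zeta(s_q(t))$. A change of variables gives

$$
\zeta(s)=\int_0^s\big((s/r)^{1/q}-1\big)^{q-1}G(r,\zeta(r))\,dr,\qquad 0\le s\le s_q(\delta). \tag{3.2}
$$

Let $c=(8^{1/q}-1)^{q-1}\in(0,1]$. Choose $k_0\ge4/c$ such that $S_{k_0}\subset[0,s_q(\delta)]$. For $k\ge k_0$ define a probability distribution on $\{0,1,2,\dots\}$ by

$$
P_k(n)=\frac1{\mu_k}\int_{S_k}\eta_k(r)\,g_{k,n}(\zeta(r))\,dr .
$$

If $s\in S_k$ and $r\in S_{k+1}$, then $2\le s/r\le8$, so the kernel in (3.2) lies in $[c,1]$. Applying $e^*_{k+1,n}$ to (3.2), we get

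$$
c\,P_{k+1}(n)\le\frac{e^*_{k+1,n}(\zeta(s))}{\mu_{k+1}}\le P_{k+1}(n),\qquad s\in S_k. \tag{3.3}
$$

Define $a_k\ge0$ by $k^{-a_k}=\max_nk^{-n}P_{k+1}(n)$. By (3.3) and $k>1/c$,

$$
a_k+1\le\rho_k(\zeta(s))<a_k+2,\qquad s\in S_k .
$$

Consequently

$$
\operatorname{supp}P_k\subset\{0\}\cup(a_k,a_k+3),\qquad k\ge k_0. \tag{3.4}
$$

In particular, every $P_k$ is carried by at most four integers and so has an atom of mass at least $1/4$. Using this for $P_{k+1}$ in (3.3), we find $\nu_k(\zeta(s))\ge c/4\ge1/k$ on $S_k$. Hence $P_k(0)=0$ for all $k\ge k_0$.

Let $n_k=\min\operatorname{supp}P_k$. The definition of $a_k$ gives $a_k\ge n_{k+1}$, and (3.4) now gives $n_k>a_k$. Thus $n_{k_0}>n_{k_0+1}>\cdots$ is a strictly decreasing sequence of nonnegative integers, which is impossible. □

**Theorem 3.1.** *Let $C$ be a cone in a real Banach space, for instance a cone in $E^n$, and let $x_0\in C$.*

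(a) *If $C$ is locally compact, then $Q(f,x_0)=(0,1]$ for every continuous $f:J\times C\to C$.*

(b) *If $C$ is not locally compact and has density $\kappa$, the following are equivalent for a set $Q\subset(0,1]$:*

- (i) *$Q=Q(f,x_0)$ for some continuous $f:J\times C\to C$;*
- (ii) *$Q=Q(f,x_0)$ for some bounded continuous $f:C\to C$, independent of $t$;*
- (iii) *$Q$ is $\kappa$-Suslin.*

*Moreover, in case* (b), *let $M\subset\kappa^{\mathbb N}$ be closed and $\pi:M\to(0,1]$ continuous. There is a bounded continuous $f:C\to C$ such that, for every $q$, the germs at $t=0$ of solutions of order $q$ are in bijection with $\pi^{-1}(q)$. Each of these germs is classical.*

*Proof.* (a) The set $B=\{c\in C:\|c\|\le1\}$ is compact and convex. Hence $f$ is uniformly continuous on $J\times(x_0+B)$, and bounded there by some $L$. If $Ls_q(\delta)\le1$, the right-hand side of (2.1) maps the continuous functions $[0,\delta]\to x_0+B$ continuously into themselves. The images are uniformly $q$-Hölder and take values in a compact set. The theorems of Arzelà–Ascoli and Schauder give a solution.

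(b) Clearly (ii) implies (i). Assume (i), and rescale time. Then $Q$ is the projection to the first coordinate of the set of triples $(q,\delta,\xi)\in(0,1]^2\times\mathcal C([0,1],C)$ such that

$$
\xi=x_0+\delta^q\,I^q\big[f(\delta\,\cdot,\xi(\cdot))\big].
$$

This set is closed. Indeed, if $\delta_j\to\delta$ and $\xi_j\to\xi$ uniformly, then $f(\delta_j\cdot,\xi_j(\cdot))\to f(\delta\cdot,\xi(\cdot))$ uniformly by compactness. Also, the kernel $t^{q-1}/\Gamma(q)$ depends continuously on $q$ in $L^1(0,1)$.

The space $\mathcal C([0,1],C)$ is complete, and polygonal approximation shows that it has density $\kappa$. Lemma 2.1(a) gives (iii).

It remains to prove the last assertion, which shows that (iii) implies (ii).

*Step 1: the field.* We use the notation of Lemmas 3.1–3.3. Put

$$
\beta(q)=\frac{\Gamma(1+q)^2}{\Gamma(1+2q)} .
$$

Since $\Gamma'/\Gamma$ is strictly increasing, $\beta$ decreases strictly on $[0,1]$ from $1$ to $\frac12$. The set

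$$
\Sigma=\{(\beta(\pi(m)),\,w(m)):m\in M\}\subset\mathbb R\times X_0
$$

is closed, being the graph of a continuous function on the closed set $w(M)$. Let $R:X_0\to K$ be a continuous retraction. It exists for every nonempty closed convex subset of a Banach space [5].

Write each $x\in X$ uniquely as

$$
x=x_0+sv+uv_1+yv_2+z,\qquad s,u,y\in\mathbb R,\quad z\in X_0 .
$$

For $s>0$ let

$$
\tilde y=\max\{y,s^2/2\},\qquad p=\min\{1,\operatorname{dist}((y/s^2,z/\tilde y),\Sigma)\},\qquad \lambda=\chi(u/s^3),
$$

with $p=1$ if $\Sigma$ is empty. Define

$$
\begin{aligned}
U&=\min\{1,\sqrt{u^+}+sp\},\\
Y&=\min\{s,1\},\\
Z&=(1-\lambda)\,Y\,R(z/\tilde y)+\lambda\,G(s,z).
\end{aligned}
$$

For $s\le0$ put $U=\min\{1,\sqrt{u^+}\}$, $Y=0$ and $Z=0$. Finally, let

$$
f(x)=v+Uv_1+Yv_2+Z .
$$

The terms $sp$, $Y$ and $Z$ are $O(s)$ uniformly in the other variables, so $f$ is continuous. It is bounded. Since $U,Y\in[0,1]$ and $Z\in K$, it takes values in $C$ by Lemma 3.1(i).

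The coordinate $s$ is a clock, and $y$ records the order. The coordinate $u$ detects any departure from $\Sigma$ and then switches on the field $G$.

*Step 2: the prescribed solutions.* Let $m\in M$ and $q=\pi(m)$, and put $s=s_q(t)$. Note that

$$
I^q[s_q](t)=\frac{t^{2q}}{\Gamma(1+2q)}=\beta(q)s^2. \tag{3.5}
$$

Consider

$$
x_m(t)=x_0+sv+\beta(q)s^2\,(v_2+w(m))
$$

for $t$ so small that $s\le\frac12$. Along this curve $u=0$, $\tilde y=y$, $z/y=w(m)$ and $p=0$. Therefore $f(x_m(t))=v+s(v_2+w(m))$, and (3.5) shows that $x_m$ solves (2.1). Moreover,

$$
x_m'(t)=s_q'(t)\big[v+2\beta(q)s\,(v_2+w(m))\big]\in C,
$$

so $x_m$ is classical. Distinct points of $\pi^{-1}(q)$ give distinct germs, because $w$ is injective.

*Step 3: there are no others.* Let $x$ be a solution of any order $q$ on $[0,\delta]$. Shrink $\delta$ so that $s\le1$ and $u\le1$ along $x$. Taking coordinates in (2.1) and using (3.5), we obtain

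$$
s=s_q(t),\qquad y=\tilde y=\beta(q)s^2,\qquad u=I^q[U],\qquad z=I^q[Z].
$$

Suppose that $U(x(t))$ does not vanish identically on any interval $[0,\delta']$ with $\delta'>0$. Since $U\ge0$, we then have $u>0$ on $(0,\delta]$. Also $U\ge\sqrt u$, so Lemma 2.2 with $\theta=\frac12$ gives $u(t)\ge c\,t^{2q}$. Hence $u\ge s^3$, and so $\lambda=1$, for all small $t>0$. Then $z$ solves (3.1) near $0$, contrary to Lemma 3.3.

Thus $U(x(t))=0$ on some interval $[0,\delta']$. On $(0,\delta']$ we have $u=0$ and $p=0$. Since $\Sigma$ is closed, $(\beta(q),z(t)/y(t))\in\Sigma$. This means that

$$
z(t)/y(t)=w(m(t)),\qquad \beta(\pi(m(t)))=\beta(q)
$$

for some $m(t)\in M$. As $\beta$ is injective, $\pi(m(t))=q$. The map $t\mapsto m(t)$ is continuous and $M$ is totally disconnected, so $m(t)$ is a constant $m$. Therefore $x=x_m$ near $0$, with $\pi(m)=q$. □

Together with Lemma 2.1(b), this gives the following.

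**Corollary 3.1.** *Let $C$ be a cone that is not locally compact, and let $x_0\in C$.*

(a) *If $C$ is separable, the sets $Q(f,x_0)$ are exactly the analytic subsets of $(0,1]$.*

(b) *Every subset of $(0,1]$ has the form $Q(f,x_0)$ if and only if $C$ has density at least $\mathfrak c$.*

On the whole space of fuzzy numbers, one equation can be made to behave as prescribed at all initial values simultaneously.

**Theorem 3.2.** *Let $n\ge1$ and $0<\theta<1$, and let $A$ be any subset of $(0,1]\times E^n$. There are a bounded continuous map $f:J\times E^n\to E^n$ and a constant $L$ with*

$$
D(f(t,x),f(t,x'))\le L\,D(x,x')^\theta\qquad(t\in J,\ x,x'\in E^n),
$$

*such that the following hold.*

(a) *If $(q,x_0)\in A$, then* (1.1) *has a classical solution of order $q$ on $J$. Every solution with this order and initial value is a restriction of it.*

(b) *If $(q,x_0)\notin A$, then* (1.1) *has no solution of order $q$ on any interval $[0,\delta]$.*

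*Proof.* *Step 1: separated curves.* Write the elements of $A$ as $a=(q_a,x_a)$. Well-order $A$ so that every element has fewer than $\mathfrak c$ predecessors. Choose distinct levels $\alpha(a)\in(0,1)$ recursively, so that

$$
\Delta_{\alpha(a)}(x_{a'})=0\quad\text{for all }a'\le a .
$$

This is possible because each step excludes fewer than $\mathfrak c$ levels.

Fix an integer $N\ge1$ with $N\ge(N+1)\theta$, and put

$$
c_a(t)=\frac{N!\,t^{N+q_a}}{\Gamma(N+1+q_a)},\qquad
\gamma_a(t)=x_a+c_a(t)\,b_{\alpha(a)},\qquad
\varrho(t)=\frac{t^{N+1}}{8(N+1)} .
$$

Then $c_a=I^{q_a}[t^N]$ and $c_a\ge8\varrho$ on $J$. If $a'<a$, then $\Delta_{\alpha(a)}(\gamma_a(t))=c_a(t)$, while $\Delta_{\alpha(a)}(\gamma_{a'}(t'))=0$. Since $\Delta_{\alpha(a)}$ is $2$-Lipschitz,

$$
D(\gamma_a(t),\gamma_{a'}(t'))\ge4\varrho(\min\{t,t'\})\qquad(a\ne a'). \tag{3.6}
$$

For $t>0$ define

$$
\lambda_a(t,x)=\Big(1-\frac{D(x,\gamma_a(t))}{\varrho(t)}\Big)^+,\qquad \Lambda=\sum_{a\in A}\lambda_a .
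$$

If $a\neq a'$ and both $\lambda_a(t,x)$ and $\lambda_{a'}(t',x')$ are positive, then (3.6) gives

$$
4\varrho(\min\{t,t'\})<\varrho(t)+\varrho(t')+D(x,x').
$$

Hence every point of $(0,1]\times E^n$ has a neighbourhood on which at most one $\lambda_a$ is not identically zero. In particular $0\le\Lambda\le1$, and $\Lambda(t,x)=1$ if and only if $x=\gamma_a(t)$ for some $a$.

*Step 2: the field.* Let $H(x)=\langle r_x\rangle$, where

$$
r_x(\alpha)=\min\{1,\,h_x(\alpha)-h_x(1)\}^\theta+1-\alpha .
$$

This function is nonincreasing, left-continuous and bounded by $2$, and it vanishes at $\alpha=1$. Therefore

$$
\omega_\alpha(H(x))=\min\{1,\omega_\alpha(x)\}^\theta+1-\alpha,\qquad D(H(x),H(x'))\le(2D(x,x'))^\theta .
$$

Put $f(0,x)=0$ and, for $t>0$,

$$
f(t,x)=t^N\Big[\sum_{a\in A}\lambda_a(t,x)\,b_{\alpha(a)}+(1-\Lambda(t,x))\,H(x)\Big].
$$

By Step 1 and the bound $D(f(t,x),0)\le2t^N$, the map $f$ is bounded and continuous. With $d=D(x,x')$ we have

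$$
\sum_a|\lambda_a(t,x)-\lambda_a(t,x')|\le2\min\{1,d/\varrho(t)\}\le2(d/\varrho(t))^\theta .
$$

It follows that

$$
D(f(t,x),f(t,x'))\le t^N\big[6(d/\varrho(t))^\theta+(2d)^\theta\big]\le Ld^\theta,
$$

by the choice of $N$.

Finally, $f(t,\gamma_a(t))=t^Nb_{\alpha(a)}$. Thus $\gamma_a$ is a classical solution on $J$ of order $q_a$ with initial value $x_a$.

*Step 3: there are no other solutions.* Let $x$ be a solution of order $q$ on $[0,\delta]$ with initial value $x_0$. Suppose that $\Lambda(t,x(t))<1$ for some $t\in(0,\delta]$. Then $t^N(1-\Lambda(t,x(t)))\ge p>0$ on some interval $[t_1,t_2]$ with $0<t_1<t_2\le\delta$.

Put $u_\alpha(t)=\omega_\alpha(x(t))$. By Dini's theorem, $u_\alpha\to0$ uniformly on $[t_1,t_2]$ as $\alpha\uparrow1$. Apply $\omega_\alpha$ to (2.1) and discard nonnegative terms. For $\alpha$ close to $1$ we obtain

$$
u_\alpha\ge p\,I^q_{t_1}\big[u_\alpha^\theta+1-\alpha\big]\quad\text{on }[t_1,t_2].
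$$

In particular, $u_\alpha>0$ on $(t_1,t_2]$. Lemma 2.2 bounds $u_\alpha(t_2)$ from below by a positive constant independent of $\alpha$. This contradicts $u_\alpha(t_2)\to0$.

Therefore $x(t)=\gamma_{a(t)}(t)$ for all $t\in(0,\delta]$. By Step 1, $a(t)$ is locally constant, and hence equal to a fixed $a$. Letting $t\to0$ gives $x_0=x_a$. Applying $\Delta_{\alpha(a)}$ to (2.1) gives $I^{q_a}[t^N]=I^q[t^N]$ on $[0,\delta]$, so $q=q_a$. Thus $(q,x_0)=a\in A$ and $x=\gamma_a$ on $[0,\delta]$. □

**Remark 3.1.** The range of $\theta$ is optimal. If $f$ is continuous and Lipschitz in $x$, uniformly in $t$, the contraction principle solves (2.1) locally for every pair $(q,x_0)$.

## 4. Illustrative Examples

**Example 4.1.** Consider the fuzzy numbers $\langle r\rangle$ with $|r(\alpha)-r(\alpha')|\le r(0+)|\alpha-\alpha'|$ for all $\alpha,\alpha'$. They form a cone with infinite-dimensional span, and this cone is locally compact by the Arzelà–Ascoli theorem. Every continuous problem on it is solvable for every order.

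**Example 4.2.** The fuzzy numbers whose level sets depend continuously on $\alpha\in[0,1]$ form a separable cone. It is not locally compact, because the bounded sequence $\langle(1-\alpha)^j\rangle$ has no convergent subsequence. So the sets of orders that occur are exactly the analytic ones.

In particular, at any given initial value there are autonomous problems on this cone that are solvable only for $q=1$, for all orders except $q=1$, or exactly for the irrational orders. Some non-Borel sets occur, but no nonmeasurable set does. The same statements hold in every separable infinite-dimensional Banach space.

**Example 4.3.** For an infinite set $T\subset(0,1)$, the cone generated by $\{b_\alpha:\alpha\in T\}$ has density $|T|$, since $D(b_\alpha,b_{\alpha'})=1$ for $\alpha\ne\alpha'$. Taking $T=(0,1)$, we see that $E^n$ has density $\mathfrak c$. Hence every subset of $(0,1]$ is the set of solvable orders of an autonomous problem on $E^n$.

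Now take $|T|=\aleph_1$, and note that locally compact cones are separable. By Corollary 3.1(b), the statement "on every nonseparable cone of fuzzy numbers, every set of orders occurs" is equivalent to the continuum hypothesis.

## 5. Conclusion and Future Works

For a fixed initial value, the possible sets of solvable orders depend only on whether the cone is locally compact and on its density. On $E^n$, Hölder continuity with exponent below $1$ places no restriction on the set of solvable pairs $(q,x_0)$.

The autonomous field of Theorem 3.1 depends on $x_0$ and is only shown to be continuous, while the field of Theorem 3.2 depends on time. We leave open the description of the sets of solvable pairs on a general cone, and for autonomous equations on $E^n$.
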